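# The conjugates of e-convex functions on Fréchet spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz and Vicente-Pérez showed that a proper e-convex function can be recovered from its c-conjugate. On every Fréchet space we determine which functions occur as such conjugates, and we compute the second conjugate of an arbitrary function of the dual variables. Both answers use only dual data: certain lineality spaces must be separated from a given set by weak\* $G_\delta$ sets. The e-support functions on Fréchet spaces are characterized as a special case. In a Fréchet space, separation can be replaced by disjointness exactly when the space contains no support set in the sense of Rolewicz. Examples show that the criteria do not hold in all locally convex spaces.

**Keywords:** Evenly convex function; Convex conjugation; Support function; Support set

## 1. Introduction

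Let $X$ be a real Hausdorff locally convex space. The intersections of families of open halfspaces of $X$, first considered by Fenchel [7], are known as *evenly convex* or *e-convex* sets. Following Rodríguez and Vicente-Pérez [12], a function on $X$ is called *e-convex* when its epigraph has this property. Martínez-Legaz and Vicente-Pérez [11] attached to each set an e-support function, and to each function $f$ a conjugate $f^c$ on $W:=X^*\times X^*\times\mathbb R$. They proved that a proper function is e-convex if and only if it equals its second conjugate. A later scheme [16] also recovers the improper e-convex functions.

The Fenchel–Moreau theorem does more than recover a function from its conjugate. It also identifies the conjugates, by properties that can be checked in the dual space. In the theory of [11] the conjugates are the *e′-convex* functions, which are defined as suprema of elementary functions indexed by points of $X$. They are studied in [6], and they and the associated hull occur in regularity conditions for e-convex optimization [4,5]. To our knowledge, no description of this class or of this hull in terms of dual data alone has been available.

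This paper supplies that half of the theorem for a class of spaces containing all Fréchet spaces, separable or not. Section 2 gives a solvability criterion for strict linear inequalities. Section 3 contains the main results: a formula for the e′-convex hull of any function on $W$ (Theorem 9) and the exact range of the conjugation (Theorem 10). In Section 4 we reduce the dual variable from $W$ to $X^*$, at the price of a $\{0,1\}$-valued second component, and we characterize the e-support functions. For $X=\mathbb R^n$, a characterization of the latter through subdifferentials goes back to [11, Section 3].

Section 5 shows that the assumptions are sharp. Among spaces with weak\* Lindelöf dual, we identify those in which our criteria hold. Among all locally convex spaces, we identify those in which the topological part of the criteria can be omitted.

Two ideas come from earlier work. Daniilidis and Martínez-Legaz [3] characterized the e-convex subsets of separable Banach spaces by means of lineality spaces of tangent cones, and showed that separability is needed for their criterion. Extracting a countable subcover and summing a series is a standard way of proving the Kreps–Yan theorem [8,13]. The additional ingredient here is a $G_\delta$ condition which is both necessary and sufficient, and which removes the need for separability.

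We use the usual notation of convex analysis [17]. The dual $X^*$ always carries the weak\* topology, and $Z:=X^*\times\mathbb R$ the product topology, so that $W=X^*\times Z$. The sets of proper lsc convex functions on $X$ and $X^*$ are $\Gamma(X)$ and $\Gamma(X^*)$. We write $f^*$ for the Fenchel conjugate, $\delta_C$ and $\sigma_C$ for the indicator and support functions of $C$, and $\operatorname{cone}K$ for the convex cone generated by $K\cup\{0\}$. A nonempty closed convex set $E$ has recession cone $\operatorname{rec}E$ and lineality space $\operatorname{lin}E:=\operatorname{rec}E\cap(-\operatorname{rec}E)$. We put $\mathbf v:=(0,1)\in Z$ and
$$\ell_x(y^*,\alpha):=\alpha-\langle x,y^*\rangle\qquad(x\in X,\ (y^*,\alpha)\in Z).$$
Thus $\ell_x$ is continuous and linear on $Z$, depends affinely on $x$, and satisfies $\ell_x(\mathbf v)=1$. For $K\subset Z$ and $C\subset X$, let
$$K^>:=\{x\in X:\ell_x(p)>0\ \ \forall p\in K\},\qquad C^>:=\{p\in Z:\ell_x(p)>0\ \ \forall x\in C\}.$$
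Finally, $\varphi\oplus\delta_K$ denotes the function $(x^*,p)\mapsto\varphi(x^*)+\delta_K(p)$ on $W$.

## 2. Nonsupport points and strict linear inequalities

We first recall the scheme of [11]. Its coupling is
$$c(x,(x^*,p)):=\begin{cases}\langle x,x^*\rangle&\text{if }\ell_x(p)>0,\\+\infty&\text{otherwise.}\end{cases}$$
The conjugates of $f:X\to\overline{\mathbb R}$ and $g:W\to\overline{\mathbb R}$ are
$$f^c(w):=\sup_{x\in X}\{c(x,w)-f(x)\},\qquad g^{c'}(x):=\sup_{w\in W}\{c(x,w)-g(w)\},$$
where $(+\infty)-(+\infty)=-\infty$. For proper $f$ the definition gives
$$f^c=f^*\oplus\delta_{(\operatorname{dom}f)^>}.\tag{1}$$
A function on $W$ is *e′-convex* if it is a supremum of functions $c(x,\cdot)-\beta$ with $x\in X$ and $\beta\in\mathbb R$.

**Theorem 1** ([11]; see also [4, Theorem 2.1]). *For every $g:W\to\overline{\mathbb R}$, the function $g^{c'}$ is e-convex and $g^{c'c}$ is the largest e′-convex minorant of $g$. A proper function $f$ on $X$ is e-convex if and only if $f=f^{cc'}$.*

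Both conjugations interchange the constants $\pm\infty$. It follows that $f\mapsto f^c$ is a bijection from the proper e-convex functions onto the proper e′-convex functions.

**Definition 2.** A *domain* is a set $\operatorname{dom}h$ with $h\in\Gamma(X)$. A point $x$ of a convex set $D$ is a *nonsupport point* of $D$ if every $x^*\in X^*$ attaining its maximum over $D$ at $x$ is constant on $D$. A *support set* is a nonempty closed convex set without nonsupport points. We consider three properties of $X$:

- $(\mathrm L)$ The space $X^*$ is Lindelöf.
- $(\mathrm N_\omega)$ Every separable domain has a nonsupport point.
- $(\mathrm N)$ Every domain has a nonsupport point.

**Lemma 3.** *Suppose that $X$ has $(\mathrm N_\omega)$, and let $(x_n)$ be a sequence in a domain $D$. There is $x\in D$ such that every $x^*\in X^*$ attaining its maximum over $D$ at $x$ also attains it at every $x_n$.*

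**Proof.** Let $D=\operatorname{dom}h$ and $C:=\operatorname{cl}\operatorname{co}\{x_n:n\ge1\}$. The set $D\cap C$ is the domain of $h+\delta_C\in\Gamma(X)$, and the rational convex combinations of the $x_n$ are dense in it. Any nonsupport point of $D\cap C$ has the required property. $\square$

Part (ii) of the next proposition uses the classical series construction of nonsupport points [1,9,14].

**Proposition 4.**

(i) *Every metrizable $X$ has $(\mathrm L)$.*

(ii) *If $X$ admits a Fréchet topology at least as fine as its own, then $X$ has $(\mathrm N_\omega)$.*

(iii) *$X$ has $(\mathrm N)$ if and only if it has $(\mathrm N_\omega)$ and contains no support set.*

**Proof.** (i) The polars of a countable base of neighborhoods of $0$ are compact and cover $X^*$.

(ii) Let $\|\cdot\|_n$ be an increasing sequence of seminorms defining the Fréchet topology, and let $(x_n)$ be dense in $D=\operatorname{dom}h$. Put
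$$\lambda_n:=\gamma\,2^{-n}\bigl(1+\|x_n\|_n+|h(x_n)|\bigr)^{-1},$$
with $\gamma>0$ chosen so that $\sum\lambda_n=1$. The series $\sum\lambda_n(x_n,h(x_n))$ converges to some $(x,r)$. Its normalized partial sums lie in the closed set $\operatorname{epi}h$, so $x\in D$. If $x^*$ attains its maximum $m$ over $D$ at $x$, then $\sum\lambda_n(m-\langle x_n,x^*\rangle)=0$. All terms are nonnegative, so $x^*$ equals $m$ at every $x_n$, and hence on $D$.

(iii) Necessity is clear, since nonempty closed convex sets are domains. Conversely, let $x_0\in D=\operatorname{dom}h$. Choose a nonsupport point $x_n$ of each closed convex set $D_n:=\{h\le h(x_0)+n\}$, and take $x$ from Lemma 3. A functional attaining its maximum $m$ over $D$ at $x$ attains it at $x_n$, and therefore equals $m$ on $D_n$. Since $D=\bigcup D_n$, the point $x$ is a nonsupport point of $D$. $\square$

Thus **every Fréchet space has $(\mathrm L)$ and $(\mathrm N_\omega)$, and every separable Fréchet space has $(\mathrm N)$**. The dual of a weakly Lindelöf Banach space, with its weak\* topology, also has $(\mathrm L)$ and $(\mathrm N_\omega)$. An example is $L^\infty$ over a probability space.

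**Definition 5.** A set $A\subset Z$ is *$G_\delta$-separated from* $B\subset Z$ if some $G_\delta$ subset of $Z$ contains $A$ and does not meet $B$. An *upper set* is a nonempty closed convex set $E\subset Z$ with $\mathbf v\in\operatorname{rec}E$. For such a set and $p\in Z$, let
$$E_p:=\operatorname{cl}(E-\mathbb R_+p),\qquad\Lambda_E(p):=\operatorname{lin}E_p.$$

We also write $h_E(x):=\sup_{a\in E}(-\ell_x(a))$ and $D(E):=\operatorname{dom}h_E$. So $x\in D(E)$ means that $\ell_x$ is bounded below on $E$. The set $E_p$ is again an upper set, its recession cone contains $\operatorname{rec}E$, and
$$D(E_p)=\{x\in D(E):\ell_x(p)\le0\}.\tag{2}$$

**Lemma 6.** *Let $E$ be an upper set. Then $D(E)\neq\emptyset$ if and only if $\mathbf v\notin\operatorname{lin}E$. In that case $h_E\in\Gamma(X)$, $E=\operatorname{epi}h_E^*$, and*
$$\operatorname{rec}E=\{p:\ell_x(p)\ge0\ \ \forall x\in D(E)\},\qquad\operatorname{lin}E=\{p:\ell_x(p)=0\ \ \forall x\in D(E)\}.\tag{3}$$

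**Proof.** If $x\in D(E)$, then $\ell_x$ vanishes on $\operatorname{lin}E$, so $\mathbf v\notin\operatorname{lin}E$. Conversely, if $\mathbf v\notin\operatorname{lin}E$, the closed convex set $E$ contains no vertical line. Hence it is the epigraph of some $\varphi\in\Gamma(X^*)$, and $h_E=\varphi^*$. The Fenchel–Moreau theorem gives $h_E\in\Gamma(X)$ and $\varphi=h_E^*$. Thus $E$ is the intersection of the halfspaces $\{\ell_x\ge-h_E(x)\}$, $x\in D(E)$, and (3) follows. $\square$

**Proposition 7.** *Let $E$ be an upper set and $\mathbf v\in K\subset\operatorname{rec}E$. Consider the statements:*

(a) *$D(E)\cap K^>\ne\emptyset$;*

(b) *$\operatorname{lin}E$ is $G_\delta$-separated from $K$;*

(c) *$\operatorname{lin}E$ is disjoint from $K$.*

*One always has* (a) $\Rightarrow$ (b) $\Rightarrow$ (c). *Under $(\mathrm L)$ and $(\mathrm N_\omega)$,* (b) *implies* (a). *Under $(\mathrm N)$,* (c) *implies* (a).

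**Proof.** If $x\in D(E)\cap K^>$, the $G_\delta$ set $\ker\ell_x$ contains $\operatorname{lin}E$ and misses $K$. Hence (a) implies (b), and (b) clearly implies (c).

Statement (c) gives $\mathbf v\notin\operatorname{lin}E$. In proving the converses we may therefore use that $D:=D(E)$ is a domain and that (3) holds. In particular, for $x\in D$ and $k=(y^*,\alpha)\in K$ we have $\ell_x(k)\ge0$, and equality implies that $y^*$ attains its maximum $\alpha$ over $D$ at $x$.

Assume $(\mathrm N)$ and (c), and let $x$ be a nonsupport point of $D$. If $\ell_x(k)=0$ for some $k=(y^*,\alpha)\in K$, then $y^*$ equals $\alpha$ on $D$. By (3), $k\in\operatorname{lin}E$, contrary to (c). So $x\in K^>$.

Now assume $(\mathrm L)$, $(\mathrm N_\omega)$ and (b). Let $G$ be a $G_\delta$ set containing $\operatorname{lin}E$ and missing $K$. The space $Z$ is Lindelöf, being the union of the Lindelöf spaces $X^*\times[-n,n]$. Hence its $F_\sigma$ subset $Q:=\operatorname{rec}E\setminus G$ is Lindelöf. We have
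$$K\subset Q\subset\operatorname{rec}E\setminus\operatorname{lin}E.$$
By (3), the open sets $\{\ell_x>0\}$, $x\in D$, cover $Q$. Choose a countable subcover, corresponding to a sequence $(x_n)$, and take $x\in D$ from Lemma 3. If $\ell_x(k)=0$ for some $k\in K$, then $\ell_{x_n}(k)=0$ for all $n$, which is impossible because $k\in Q$. So again $x\in K^>$. $\square$

## 3. A characterization of the conjugates of e-convex functions

If $g\equiv+\infty$, then $g^{c'c}=g$. To any other $g:W\to\overline{\mathbb R}$ we associate three subsets of $Z$:
$$\begin{aligned}
A_g&:=\{(x^*,r):g(x^*,p)\le r\text{ for some }p\in Z\},\\
K_g&:=\{\mathbf v\}\cup\{p:g(x^*,p)<+\infty\text{ for some }x^*\in X^*\},\\
E_g&:=\operatorname{cl}(\operatorname{co}A_g+\operatorname{cone}K_g).
\end{aligned}$$
Then $E_g$ is an upper set and $\mathbf v\in K_g\subset\operatorname{rec}E_g$. Observe that
$$g=\varphi\oplus\delta_K,\quad\varphi\in\Gamma(X^*),\quad\mathbf v\in K\subset\operatorname{rec}(\operatorname{epi}\varphi)\quad\Longrightarrow\quad E_g=\operatorname{epi}\varphi,\quad K_g=K.\tag{4}$$

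**Lemma 8.** *Let $X$ be arbitrary and $g\not\equiv+\infty$. Put $E:=E_g$, $K:=K_g$ and $f:=g^{c'}$. Then $f=h_E+\delta_{K^>}$. If $S:=\operatorname{dom}f=D(E)\cap K^>$ is nonempty, then $f$ is proper, $f^*\in\Gamma(X^*)$, $\operatorname{epi}f^*=E$ and $K\subset S^>\subset\operatorname{rec}E$.*

**Proof.** We have $f(x)=\sup\{c(x,w)-r:(w,r)\in\operatorname{epi}g\}$. If $x\notin K^>$, one of these terms is $+\infty$. If $x\in K^>$, the supremum equals $\sup_{A_g}(-\ell_x)$, which is $h_E(x)$ because $\ell_x\ge0$ on $\operatorname{cone}K$. This proves the first assertion, and shows that $f>-\infty$.

Let $q\in S$ and $x\in D(E)$. Since $\ell_x\ge0$ on $K$, the point $x_t:=(1-t)x+tq$ belongs to $S$ for $0<t\le1$. Hence
$$f^*(x^*)\ge\langle x_t,x^*\rangle-(1-t)h_E(x)-t\,h_E(q).$$
Letting $t\to0$ and taking the supremum over $x$ gives $f^*\ge h_E^*$. The reverse inequality follows from $f\ge h_E$. By Lemma 6, $f^*\in\Gamma(X^*)$ and $\operatorname{epi}f^*=E$.

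The inclusion $K\subset S^>$ is clear. If $p\in S^>$, then $\ell_{x_t}(p)>0$ for all $t\in(0,1]$, so $\ell_x(p)\ge0$. By (3), $p\in\operatorname{rec}E$. $\square$

**Theorem 9.** *Let $X$ be a Fréchet space or, more generally, a space with $(\mathrm L)$ and $(\mathrm N_\omega)$. For $g:W\to\overline{\mathbb R}$ not identically $+\infty$, put*
$$\widehat K_g:=\{p\in Z:\Lambda_{E_g}(p)\text{ is not }G_\delta\text{-separated from }K_g\}.$$
*If $0\in\widehat K_g$, then $g^{c'c}\equiv-\infty$. Otherwise $E_g$ is the epigraph of a function $\varphi\in\Gamma(X^*)$, one has $K_g\subset\widehat K_g\subset\operatorname{rec}E_g$, and*
$$g^{c'c}=\varphi\oplus\delta_{\widehat K_g}.$$
*In any space with $(\mathrm N)$, the same holds with "disjoint" in place of "$G_\delta$-separated".*

**Proof.** We keep the notation of Lemma 8. By (2), $p\in S^>$ if and only if $D(E_p)\cap K^>=\emptyset$. Proposition 7, applied to $E_p$ and $K$, therefore gives $\widehat K_g=S^>$ under either set of assumptions.

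In particular, $0\in\widehat K_g$ if and only if $S=\emptyset$. In that case $g^{c'}\equiv+\infty$ and $g^{c'c}\equiv-\infty$. If $S\ne\emptyset$, the conclusions follow from Lemma 8 and (1). $\square$

**Theorem 10.** *Let $X$ be a Fréchet space or, more generally, a space with $(\mathrm L)$ and $(\mathrm N_\omega)$. The map $f\mapsto f^c$ is a bijection from the proper e-convex functions on $X$ onto the functions $\varphi\oplus\delta_K$ such that $\varphi\in\Gamma(X^*)$ and, with $E:=\operatorname{epi}\varphi$,*

(i) *$\mathbf v\in K\subset\operatorname{rec}E\setminus\{0\}$;*

(ii) *$\Lambda_E(p)$ is $G_\delta$-separated from $K$ for every $p\in\operatorname{rec}E\setminus K$.*

*Its inverse sends $\varphi\oplus\delta_K$ to $\varphi^*+\delta_{K^>}$. In any space with $(\mathrm N)$, the same holds with "disjoint" in place of "$G_\delta$-separated".*

**Proof.** By Theorem 1, it suffices to show that the listed functions are the proper e′-convex functions.

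Let $g$ be proper and $g=g^{c'c}$. Theorem 9 gives $0\notin\widehat K_g$ and $g=\varphi\oplus\delta_{\widehat K_g}$, with $\operatorname{epi}\varphi=E_g$. This representation shows that $K_g=\widehat K_g$. Hence (i) and (ii) hold for $K:=K_g$.

Conversely, let $g=\varphi\oplus\delta_K$ satisfy (i) and (ii). Then $g$ is proper, and (4) gives $E_g=E$ and $K_g=K$. Condition (ii) says that $\widehat K_g$ misses $\operatorname{rec}E\setminus K$. In particular, $0\notin\widehat K_g$. Theorem 9 now gives $K\subset\widehat K_g\subset\operatorname{rec}E$, so $\widehat K_g=K$ and $g^{c'c}=g$. The formula for the inverse follows from Lemma 8. $\square$

Notice that $K$ is not assumed to be convex or to be a cone. Both properties follow from (i) and (ii). The next example shows that (ii) depends on more than the recession cone of $E$.

**Example 11.** Let $X=\mathbb R$ and $K:=(-\infty,0]\times(0,+\infty)$. Let $\varphi_1(y):=0$ and $\varphi_2(y):=-2\sqrt{-y}$ for $y\le0$, both functions being $+\infty$ elsewhere. Their epigraphs $E_1,E_2$ have the same recession cone, namely $\operatorname{cl}K$, and contain no lines. For $p=(y,0)$ with $y<0$, we have $\Lambda_{E_1}(p)=\mathbb R\times\{0\}$ and $\Lambda_{E_2}(p)=\mathbb R^2$. Thus $\varphi_1\oplus\delta_K$ is e′-convex, whereas $\varphi_2\oplus\delta_K$ is not, although it is an e-convex function on $\mathbb R^3$.

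Theorem 9 also gives the conjugate of a sum without any qualification condition.

**Corollary 12.** *Let $X$ have $(\mathrm L)$ and $(\mathrm N_\omega)$, and let $f_1,f_2$ be proper e-convex functions with $f_i^c=\varphi_i\oplus\delta_{K_i}$. Put $E:=\operatorname{cl}(\operatorname{epi}\varphi_1+\operatorname{epi}\varphi_2)$, and let $\widehat K$ consist of those $p$ for which $\Lambda_E(p)$ is not $G_\delta$-separated from $K_1\cup K_2$. Then $f_1+f_2$ is proper if and only if $0\notin\widehat K$. In that case $(f_1+f_2)^c=\varphi\oplus\delta_{\widehat K}$, where $\operatorname{epi}\varphi=E$.*

**Proof.** Define $g(x^*,p):=\inf\{r:(x^*,r)\in E\}$ for $p\in K_1\cup K_2$, and $g:=+\infty$ elsewhere. Since $\mathbf v\in K_i\subset\operatorname{rec}E$, we have $E_g=E$ and $K_g=K_1\cup K_2$. Also $h_E=\varphi_1^*+\varphi_2^*$. Lemma 8 and Theorem 10 give $g^{c'}=f_1+f_2$, and Theorem 9 applies. $\square$

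## 4. The e-conjugate and the e-support function

The e-support function of a nonempty set $C$ is the pair $\tau_C=(\sigma_C,\eta_C)$, where $\eta_C(y^*)$ is $1$ if $y^*$ attains its supremum over $C$ and $0$ otherwise [11]. We extend this notion to functions.

**Definition 13.** The *e-conjugate* of a proper function $f$ on $X$ is
$$f^e:=(f^*,\eta_{\operatorname{dom}f}):X^*\to\overline{\mathbb R}\times\{0,1\}.$$

In particular, $\delta_C^e=\tau_C$.

Let $\varphi\in\Gamma(X^*)$ and $E:=\operatorname{epi}\varphi$. The recession function $\varphi^\infty$ has epigraph $\operatorname{rec}E$, and by (3) it is the support function of $D(E)=\operatorname{dom}\varphi^*$. For $y^*\in\operatorname{dom}\varphi^\infty$, put $j(y^*):=(y^*,\varphi^\infty(y^*))$. We give $\operatorname{dom}\varphi^\infty$ the *graph topology*, for which $j$ is a homeomorphism onto its image in $Z$. For $y^*\in X^*$ and $\eta:X^*\to\{0,1\}$, let
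$$\begin{aligned}
F_\varphi(y^*)&:=\{x\in D(E):\langle x,y^*\rangle=\varphi^\infty(y^*)\},\\
K_{\varphi,\eta}&:=\operatorname{rec}E\setminus\{j(z^*):z^*\in\operatorname{dom}\varphi^\infty,\ \eta(z^*)=1\}.
\end{aligned}$$

By (2), $F_\varphi(y^*)=D(E_{j(y^*)})$ for $y^*\in\operatorname{dom}\varphi^\infty$. By Lemma 6, this set is nonempty if and only if $\mathbf v\notin\Lambda_E(j(y^*))$. When it is nonempty,
$$\Lambda_E(j(y^*))\cap\operatorname{rec}E=\{j(z^*):F_\varphi(y^*)\subset F_\varphi(z^*)\}.\tag{5}$$
Indeed, by (3), a pair $(z^*,\beta)$ belongs to the left side exactly when $\beta\ge\varphi^\infty(z^*)$ and $z^*$ equals $\beta$ on $F_\varphi(y^*)$. These conditions force $\beta=\varphi^\infty(z^*)$. Thus both the nonemptiness of the sets $F_\varphi(y^*)$ and the inclusions between them can be read from $\operatorname{epi}\varphi$.

**Proposition 14.** *Let $X$ be arbitrary. A pair $(\varphi,\eta)$ is the e-conjugate of a proper e-convex function $f$ if and only if $\varphi\in\Gamma(X^*)$, $\eta$ vanishes outside $\operatorname{dom}\varphi^\infty$, and $\varphi\oplus\delta_{K_{\varphi,\eta}}$ is e′-convex. The function $f$ is then unique, and*
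$$f(x)=\begin{cases}\varphi^*(x)&\text{if }\langle x,y^*\rangle<\varphi^\infty(y^*)\text{ whenever }\eta(y^*)=0,\\+\infty&\text{otherwise.}\end{cases}\tag{6}$$

**Proof.** Let $f$ be proper and e-convex, $f^e=(\varphi,\eta)$, and $K:=(\operatorname{dom}f)^>$. Since $f^c$ is proper, (1) gives $\varphi\in\Gamma(X^*)$. If $(y^*,\alpha)\in K$, then $\varphi(\cdot+y^*)\le\varphi+\alpha$. Hence $K\subset\operatorname{epi}\varphi^\infty$, and so $\varphi^\infty\le\sigma_{\operatorname{dom}f}$. Equality holds because $\operatorname{dom}f\subset\operatorname{dom}\varphi^*$.

It follows that $\eta$ vanishes outside $\operatorname{dom}\varphi^\infty$ and that $K=K_{\varphi,\eta}$. Therefore $\varphi\oplus\delta_{K_{\varphi,\eta}}=f^c$ is e′-convex. Theorem 1, (4) and Lemma 8 give $f=\varphi^*+\delta_{K^>}$. This is (6), since for $x\in\operatorname{dom}\varphi^*$ the inequality $\ell_x(y^*,\alpha)>0$ is automatic when $\alpha>\varphi^\infty(y^*)$.

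Conversely, if $(\varphi,\eta)$ has the stated properties, then $\varphi\oplus\delta_{K_{\varphi,\eta}}=f^c$ for some proper e-convex $f$. The first part shows that $f^*=\varphi$ and $K_{\varphi,\eta_{\operatorname{dom}f}}=K_{\varphi,\eta}$. Hence $\eta_{\operatorname{dom}f}=\eta$. $\square$

**Theorem 15.** *Let $X$ be a Fréchet space or, more generally, a space with $(\mathrm L)$ and $(\mathrm N_\omega)$. The map $f\mapsto f^e$ is a bijection from the proper e-convex functions onto the pairs $(\varphi,\eta)$ such that $\varphi\in\Gamma(X^*)$, $\eta:X^*\to\{0,1\}$, and*

(i) *$\eta(0)=1$;*

(ii) *if $\eta(y^*)=1$, then $F_\varphi(y^*)\ne\emptyset$;*

(iii) *if $\eta(y^*)=1$, then $\eta=1$ on a subset of $\operatorname{dom}\varphi^\infty$ which is $G_\delta$ in the graph topology and contains $\{z^*:F_\varphi(y^*)\subset F_\varphi(z^*)\}$.*

*In any space with $(\mathrm N)$, the same holds with* (iii) *replaced by*

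(iii′) *if $\eta(y^*)=1$ and $F_\varphi(y^*)\subset F_\varphi(z^*)$, then $\eta(z^*)=1$.*

**Proof.** We may assume that $\eta$ vanishes outside $\operatorname{dom}\varphi^\infty$, since this follows from (ii) and holds for every e-conjugate of a proper e-convex function. By Proposition 14, it remains to translate the conditions of Theorem 10 for $K:=K_{\varphi,\eta}$. The translation uses no assumption on $X$.

The first condition of Theorem 10 amounts to $\eta(0)=1$. The second concerns the spaces $\Lambda:=\Lambda_E(j(y^*))$ with $\eta(y^*)=1$. If $\Lambda$ misses $K$, then $\mathbf v\notin\Lambda$, so $F_\varphi(y^*)\ne\emptyset$. We may therefore assume (ii) and fix $x\in F_\varphi(y^*)$. By (5), $\Lambda\cap K=\emptyset$ is then equivalent to (iii′) at $y^*$.

If a $G_\delta$ set $G\subset Z$ contains $\Lambda$ and misses $K$, then $j^{-1}(G)$ is as required in (iii). Conversely, a set as in (iii) has the form $j^{-1}(G)$ for some $G_\delta$ set $G\subset Z$. Consider the $G_\delta$ set
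$$G':=(G\cap\ker\ell_x)\cup(Z\setminus\operatorname{rec}E).$$
It contains $\Lambda$ by (5). A point of $G'\cap\operatorname{rec}E$ lies in $\ker\ell_x$, so it has the form $j(z^*)$. It also lies in $G$, so $\eta(z^*)=1$. Hence $G'$ misses $K$. $\square$

**Corollary 16.** *Let $X$ have $(\mathrm L)$ and $(\mathrm N_\omega)$. A map $(\sigma,\eta):X^*\to\overline{\mathbb R}\times\{0,1\}$ is the e-support function of a nonempty e-convex set if and only if $\sigma$ is proper, lsc and sublinear, and* (i)–(iii) *hold with $\varphi^\infty=\sigma$ and $F_\varphi=\partial\sigma$. In any space with $(\mathrm N)$, the same holds with* (iii′) *in place of* (iii).

**Proof.** If $\sigma\in\Gamma(X^*)$ is sublinear, then $\sigma^\infty=\sigma$, $\sigma^*=\delta_{\partial\sigma(0)}$ and $F_\sigma=\partial\sigma$. Necessity follows by applying Theorem 15 to the e-convex function $\delta_C$. For sufficiency, the function (6) is the indicator of the intersection of $\partial\sigma(0)$ with a family of open halfspaces, and this set is e-convex. $\square$

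## 5. Sharpness of the assumptions

Each of Theorems 9, 10 and 15 and Corollary 16 contains two criteria. We call the one involving $G_\delta$ sets its *topological form*, and the other its *algebraic form*. Both make sense in every locally convex space.

**Theorem 17.**

(a) *If $X$ has $(\mathrm L)$, the topological form of any one of Theorems 9, 10 and 15 holds in $X$ if and only if $X$ has $(\mathrm N_\omega)$.*

(b) *For arbitrary $X$, the algebraic form of any one of these theorems holds if and only if $X$ has $(\mathrm N)$.*

(c) *If $X$ is a Fréchet space, the algebraic form of any one of these theorems, or of Corollary 16, holds if and only if $X$ contains no support set.*

**Proof.** Sufficiency has already been proved, using Proposition 4 for (c).

For necessity, let $h\in\Gamma(X)$, $D:=\operatorname{dom}h$, $\varphi:=h^*$ and $E:=\operatorname{epi}\varphi$. Define $\eta(y^*)=1$ exactly when $y^*$ is constant on $D$. By (3),
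$$K:=K_{\varphi,\eta}=\operatorname{rec}E\setminus\operatorname{lin}E,$$
and $D\cap K^>$ is the set of nonsupport points of $D$. Put $g:=\varphi\oplus\delta_K$. By (4) and Lemma 8, $\operatorname{dom}g^{c'}=D\cap K^>$. Consequently,
$$D\text{ has a nonsupport point}\iff g^{c'c}\not\equiv-\infty.\tag{7}$$

For $p\in\operatorname{rec}E\setminus K=\operatorname{lin}E$, we have $E_p=E$. So $\Lambda_E(p)=\operatorname{lin}E$ is disjoint from $K$. The algebraic form of Theorem 9 therefore implies $g^{c'c}\not\equiv-\infty$. That of Theorem 10 implies that $g$ is e′-convex. So does that of Theorem 15, by the translation in its proof and Proposition 14. In each case (7) provides a nonsupport point of $D$, which proves (b).

When $h$ is the indicator of a nonempty closed convex set, $\varphi$ is sublinear and Corollary 16 may be used in place of Theorem 15. This proves (c).

The same argument works with the topological forms whenever $\operatorname{lin}E$ is a $G_\delta$ set. If $(x_n)$ is dense in $D$, then $\operatorname{lin}E=\bigcap_n\ker\ell_{x_n}$ is such a set. This proves (a). $\square$

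Rolewicz [14] asked whether every nonseparable Banach space contains a support set. A Banach space with an uncountable biorthogonal system contains one [2], and under Martin's Maximum every nonseparable Banach space has such a system [15]. On the other hand, it is consistent with ZFC that some nonseparable Banach space contains no support set [10]. Combining these results with Theorem 17(c), we obtain the following.

**Corollary 18.** *The algebraic forms hold in every separable Banach space. Under Martin's Maximum they hold in no other Banach space. It is consistent with ZFC that they hold in some nonseparable Banach space.*

The next two examples show that neither $(\mathrm N_\omega)$ nor $(\mathrm L)$ can be dropped from the topological forms.

**Example 19.** Let $X$ be the space of finitely supported real sequences with the $\ell^2$ norm. It has $(\mathrm L)$. Its nonnegative cone is a separable support set, because each of its points has a zero coordinate. By Theorem 17(a), the topological forms of the three theorems fail in this normed space.

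**Example 20.** Let $X=\ell^\infty(\omega_1)$ with its weak\* topology, so that $X^*=\ell^1(\omega_1)$. It has $(\mathrm N_\omega)$ by Proposition 4(ii). Let $C$ be the closed convex cone of nondecreasing elements of $X$. There is no strictly increasing real function on $\omega_1$, so each $x\in C$ satisfies $x(\xi)=x(\zeta)$ for some $\xi<\zeta$. The functional $x'\mapsto x'(\xi)-x'(\zeta)$ is nonconstant on $C$ and attains its maximum over $C$ at $x$. Thus $C$ is a support set.

Let $E:=\operatorname{epi}\sigma_C$. Since $0\in C$ and $C-C$ contains the unit vectors, (3) gives $\operatorname{lin}E=\{0\}$. Choose an injection $u:\omega_1\to[0,1]$. Its powers $u^n\in X$, $n\ge0$, separate the points of $\ell^1(\omega_1)$, because a finite signed measure on $[0,1]$ is determined by its moments. Hence $\{0\}$ is a $G_\delta$ subset of $Z$. The proof of Theorem 17 now shows that the topological forms fail in $X$.

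Finally, condition (iii) of Theorem 15 cannot be weakened to (iii′) together with a $G_\delta$ condition at each single point, even in a Hilbert space.

**Example 21.** Let $I=[0,1]$, let $H$ be the Sobolev space $W^{1,2}(0,1)$ regarded as a space of continuous functions on $I$, and let $X:=H\times\ell^2(I)$. Denote the unit vectors of $\ell^2(I)$ by $e_t$. Consider the closed convex cone
$$C:=\{(u,a)\in X:u(t)+a(t)\le0\ \ \forall t\in I\}.$$
Since $a$ has countable support, $(u,a)\in C$ implies $u\le0$. We have $\sigma:=\sigma_C=\delta_P$, where $P\subset H^*\times\ell^2(I)$ is the polar cone of $C$. The graph topology on $P$ is the weak\* topology.

Let $(\mu,b)\in P$. Testing on $(-u,0)$ with $u\ge0$ shows that $\mu$ is positive, and hence is given by a finite positive measure on $I$. Testing on $(0,-e_t)$, and on $(-u,e_t)$ with $u\ge0$ and $u(t)=1$, gives
$$0\le b(t)\le\mu(\{t\})\qquad(t\in I).\tag{8}$$

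Define $\eta(\mu,b)=1$ exactly when $(\mu,b)\in P$ and $b=0$. For $(\mu,0)\in P$, the set $\partial\sigma(\mu,0)$ contains all the points $(0,-e_t)$. Thus (i), (ii) and (iii′) hold.

Moreover, every point $(\mu,0)\in P$ is a $G_\delta$ point of $P$. Indeed, let $(u_n)$ be dense in $H$. By (8), $(\mu,0)$ is the only $(\nu,b)\in P$ satisfying the countably many equations $\nu(u_n)=\mu(u_n)$, $n\ge1$, and $b(t)=0$, where $t$ runs over the atoms of $\mu$. So $\{\eta=1\}$ is a union of $G_\delta$ subsets of $P$.

Nevertheless, $(\sigma,\eta)$ is not an e-support function. Suppose that it equals $\tau_{C'}$. Then $C'\subset C$. If $\lambda$ is Lebesgue measure, then $\eta(\lambda,0)=1$, so $\int u\,d\lambda=0$ for some $(u,a)\in C'$. Since $u\le0$, this forces $u=0$. For every $t\in I$, the functional $(u',a')\mapsto u'(t)+a'(t)$ belongs to $P$ and has $\eta=0$, so it is negative on $C'$. Hence $a(t)<0$ for every $t\in I$, which is impossible for $a\in\ell^2(I)$.
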